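\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic}
\usepackage[algosection,algoruled,vlined]{algorithm2e}
\usepackage[a4paper, margin=1.1in]{geometry}
\usepackage{tikz}
\usepackage{hyperref}

\numberwithin{equation}{section}
\numberwithin{table}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\pr}[2]{\langle {#1} , {#2} \rangle}
\def \e {\varepsilon}
\def \R {\mathbb{R}}
\def \E {\mathbb{E}}

\begin{document}

\title{Memory Lower Bounds for Matrix Decompositions\\ that Read Each Entry Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized decompositions that multiply a matrix $A$ once from each side do not need to store it. Their spectral error, however, can exceed the optimal error $\sigma_{r+1}(A)$ by a factor $\alpha$ that is polynomial in the dimension. We show that this loss cannot be avoided by any algorithm, linear or not, that reads each entry once in a typical order. For large $m\ge n$ and almost every fixed order of the entries, the memory needed in the worst case over $m\times n$ matrices with entries $\pm1$ is $m(r+n/\alpha^2)$ bits, up to powers of $\log m$. In particular, finding the leading singular vector of an $n\times n$ matrix in nearly linear memory requires a ratio $\sigma_1/\sigma_2$ of about $\sqrt n$, while a logarithmic ratio is known to suffice when the matrix arrives column by column. If the entries are split arbitrarily into two lists, each sorted by columns, we show that the worst case threshold is about $n^{1/4}$.
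\end{abstract}

\section{Introduction}

A low rank approximation of a matrix can be computed from its products with a few random vectors \cite{HMT}. When these vectors are drawn in advance, the products can be accumulated while the entries are read, one at a time and in any order. This makes it possible to decompose a matrix that does not fit in memory.

Aizenbud and Averbuch \cite{AA} give such an algorithm, which is based on sub-Gaussian random matrices. For an $m\times n$ matrix $A$ with singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, it keeps $\mathcal O((m+n)k)$ numbers, where $k$ is the size of the projections, and returns a matrix $\hat A$ of rank $r$ such that
\begin{equation}\label{eq:goal}
\|A-\hat A\|_2\le\alpha\,\sigma_{r+1}(A).
\end{equation}
The factor $\alpha$ is independent of the singular values, but it grows polynomially with the dimensions. The errors in the experiments of \cite{AA} are much smaller than this, and tighter bounds are left there for future work. In this paper, we ask how small $\alpha$ can be for \emph{any} algorithm that reads each entry once and has a comparable amount of memory.

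Three groups of earlier results are related to this question.
1.~In the Frobenius norm, nearly tight memory bounds are given in \cite{CW,W14}, and two-sided projections are analyzed in \cite{TYUC,EW}. A constant factor is achievable there with small memory.
2.~In the spectral norm, there are lower bounds for algorithms that take linear measurements \cite{CP,LW,KW23} or matrix-vector products \cite{Zhang}. Bounds for linear measurements are carried over to general algorithms through streams in which each entry is increased and decreased many times \cite{LNW}. This is not possible when an entry appears only once.
3.~The distinction is real. Price and Xun \cite{PX} show that if the columns arrive one after the other, then a non-linear algorithm finds the leading left singular vector in nearly linear memory as soon as $\sigma_1/\sigma_2$ is logarithmic, while mergeable summaries need a polynomial ratio. This is the closest work to ours. Its lower bound for unrestricted algorithms, like the one in \cite{KW24}, concerns vectors of high accuracy, and it does not restrict the factor in \eqref{eq:goal} when that factor is large.
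These results leave open the possibility that \eqref{eq:goal} can be achieved in every order, with a polylogarithmic $\alpha$ and with memory close to the size of the output. We are not aware of an earlier result that excludes it.

We show in Sections \ref{sec:lower} and \ref{sec:decomp} that, for almost every order, non-linear algorithms gain at most logarithmic factors. Let $m\ge n$ be large, $1\le r<n$ and $\alpha\ge1$. For all but an $e^{-m}$ fraction of the orders, the smallest number $S$ of bits with which \eqref{eq:goal} can be achieved in one pass, with probability $2/3$ for every matrix with entries $\pm1$, satisfies
\begin{equation}\label{eq:main}
c\,m\Big(r+\frac{n}{\alpha^2\ln^6m}\Big)\le S\le C\,m\Big(r+\frac n{\alpha^2}\Big)\ln m .
\end{equation}
The new part is the lower bound. The upper bound is attained by the scheme of \cite{AA} with dense sign matrices, and its proof uses known arguments. Hence, the best factor for $mk$ words of memory is $\sqrt{n/k}$, up to logarithms, for $Cr\le k\le n$. The order is fixed and is known to the algorithm. The hard matrices depend on it, so we make no claim about a matrix whose entries are shuffled after it has been chosen.

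The lower bound is proved for an easier task, which is to find a vector that has correlation $1/2$ with the leading left singular vector when $\sigma_1\ge R\sigma_2$. Only one property of the order is used, its spectral discrepancy $\kappa$, and the bound holds for $R$ up to about $1/\kappa$. This also gives an explicit hard order: for $m=n$ prime, sort the positions $(a,b)$ by $ab \bmod n$.

Section \ref{sec:examples} examines the dependence on the order. It shows that the range $R\lesssim1/\kappa$ cannot be extended in general by more than logarithmic factors. It also treats orders that consist of $T$ \emph{sweeps}, where a sweep reads some of the entries and goes over the columns from left to right. A second sweep already rules out a guarantee like that of \cite{PX}, and we give an algorithm that matches the lower bound in this case. Table \ref{tab:summary} summarizes the picture.

\begin{table}[h]
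\centering
\begin{tabular}{|l|c|c|}
\hline Order of the entries & Memory & Reference\\ \hline\hline
One sweep, $R\ge C\ln n$ & $n$ & \cite{PX}\\ \hline
Worst order of two sweeps & $n+n^2/R^4$ & Theorems \ref{thm:sweeps} and \ref{thm:two}\\ \hline
Worst order of $T$ sweeps, $2\le T\le\ln n$ & at least $n+n^2/R^{2T/(T-1)}$ & Theorem \ref{thm:sweeps}\\ \hline
Almost every order & $n+n^2/R^2$ & Theorem \ref{thm:tight}\\ \hline
\end{tabular}
\caption{Bits needed to find the leading left singular vector of an $n\times n$ sign matrix with $\sigma_1\ge R\sigma_2$. Powers of $\ln n$ are omitted.}
\label{tab:summary}
\end{table}

The rest of the paper is organized as follows. Section \ref{sec:prelim} defines the model and collects the tools. Section \ref{sec:lower} constructs the hard matrices and proves the lower bound for the leading vector. Section \ref{sec:decomp} derives \eqref{eq:main}, and Section \ref{sec:examples} contains the results on special orders.

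\section{Preliminaries}\label{sec:prelim}

The input matrix has size $m\times n$ with $m\ge n\ge n_0$, where $n_0$ is a large absolute constant, and we write $\ell=\ln m$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A \emph{sign matrix} has entries $\pm1$, and in a \emph{random} sign matrix they are independent and uniform. We denote by $J$ the all-ones matrix, by $\circ$ the entrywise product, and by $u_1(B)$ a leading left singular vector of $B$. As in \cite{AA}, $\Delta_{r+1}(B)=(\sum_{j>r}\sigma_j^2(B))^{1/2}$. Angles are measured between lines.

\subsection{One-Pass Algorithms}

\begin{definition}\label{def:alg}
An order $\pi$ is a list of the $mn$ positions of a matrix in which each position appears once. An $S$-bit algorithm for $\pi$ has at most $2^S$ states, a fixed initial state and a random seed. Its state after step $t$ is a function of $t$, the seed, the previous state and the $t$-th entry in the list. Its output is a function of the seed and the last state.
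\end{definition}

These functions are arbitrary measurable functions. Only the information that is kept between steps is counted.

\begin{definition}\label{def:tasks}
Let $1\le r<n$, $\alpha\ge1$ and $R\ge2$. An algorithm is $(r,\alpha)$-accurate if for every sign matrix $A$ it returns, with probability at least $2/3$, a matrix $\hat A$ that satisfies \eqref{eq:goal}. It finds the leading vector at gap $R$ if for every sign matrix $A$ with $\sigma_1(A)\ge R\sigma_2(A)$ it returns, with probability at least $2/3$, a unit vector $w$ with $|\pr w{u_1(A)}|\ge1/2$.
\end{definition}

The rank of $\hat A$ is not restricted, which only strengthens the lower bounds. In the second task we may assume that the output is always a unit vector.

\begin{lemma}\label{lem:pert}
Let $B=xz^*+E$, where $x,z\ne0$ and $\|E\|_2\le\delta\|x\|\|z\|$ with $\delta<1/2$. Then both $\sigma_2(B)/\sigma_1(B)$ and $\sin\angle(u_1(B),x)$ are at most $\delta/(1-\delta)$.
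\end{lemma}
\begin{proof}
We have $\sigma_1(B)\ge(1-\delta)\|x\|\|z\|$ and $\sigma_2(B)\le\|E\|_2$. Also, $\sigma_1(B)u_1(B)=Bv$ for a unit vector $v$, and the component of $Bv$ orthogonal to $x$ has norm at most $\|E\|_2$.
\end{proof}

\begin{lemma}\label{lem:basic}
The following hold for $S$-bit algorithms in every order.
\begin{enumerate}
\item An algorithm that finds the leading vector at some gap has $S\ge m/8$.
\item An $(r,\alpha)$-accurate algorithm has $S\ge mr-1$.
\item If an algorithm is $(r,\alpha)$-accurate, then returning $u_1(\hat A)$ finds the leading vector at gap $6\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each seed there are at most $2^S$ outputs. Let all the columns of $A$ be equal to one random sign vector. By Hoeffding's inequality, a fixed unit vector is a correct answer with probability at most $2e^{-m/8}$. Hence $2^{S+1}e^{-m/8}\ge2/3$, which gives the first claim. There are at least $2^{mr}$ sign matrices of rank at most $r$, and each of them has to be returned exactly. Hence $2^S\ge\frac23 2^{mr}$. Finally, if $\sigma_1(A)\ge6\alpha\sigma_2(A)$ and \eqref{eq:goal} holds, then $\hat A$ is within $(1+\alpha)\sigma_2(A)\le\sigma_1(A)/3$ of the best rank one approximation of $A$. Lemma \ref{lem:pert} applies with $\delta=1/3$.
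\end{proof}

\subsection{Random Matrices}

We use the following known estimates.

\begin{theorem}[Theorems 4.1.1 and 5.1.1 in \cite{Tropp}]\label{thm:conc}
If the entries of an $m\times n$ matrix $F$ are jointly Gaussian and centered, then
$$
\E\|F\|_2\le\Big(2\ln(m+n)\max\{\|\E FF^*\|_2,\|\E F^*F\|_2\}\Big)^{1/2}.
$$
If $T_i$ are independent positive semidefinite $n\times n$ matrices with $\|T_i\|_2\le\lambda$, then
$$
\E\Big\|\sum_iT_i\Big\|_2\le2\Big\|\sum_i\E T_i\Big\|_2+\lambda\ln n .
$$
\end{theorem}

\begin{theorem}[from Theorem 4.4.5 in \cite{V18}]\label{thm:bounded}
Let $m\ge n\ge1$. An $m\times n$ matrix with independent centered entries in $[-2,2]$ has norm at most $C\sqrt m$ with probability at least $1-e^{-6m}$.
\end{theorem}

\begin{theorem}\label{thm:sign}
There is an integer $C_0$ such that, for a random sign matrix $\Omega$ with $k$ columns, each of the following holds with probability at least $0.99$.
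\begin{enumerate}
\item For a fixed matrix $B$, $\|B\Omega\|_2\le C(\|B\|_F+\sqrt k\|B\|_2)$.
\item For a fixed $U$ with $r\le k/C_0$ orthonormal columns, the $r$ singular values of $U^*\Omega$ lie in $[\sqrt k/2,2\sqrt k]$.
\end{enumerate}
\end{theorem}

For a Gaussian matrix, the first bound holds in expectation by Proposition 10.1 in \cite{HMT}. Jensen's inequality transfers it to signs, and Markov's inequality gives the stated form. The second bound follows from Theorem 5.39 in \cite{V10}.

The memory of an algorithm enters the main proof through the following standard inequality.

\begin{lemma}\label{lem:mean}
Let $g$ be a standard Gaussian vector, and let $Z$ be a random variable on the same space that takes at most $2^S$ values. Then $\E\|\E[g\mid Z]\|^2\le2S$.
\end{lemma}
\begin{proof}
Let the value $z$ have probability $q>0$, and let $\mu=\E[g\mid Z=z]$. By Jensen's inequality, $e^{\|\mu\|^2/2}=\E e^{\pr\mu g}\ge qe^{\|\mu\|^2}$. Thus $\|\mu\|^2\le2\ln(1/q)$. The average of $\ln(1/q)$ is the entropy of $Z$, which is at most $S\ln2$.
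\end{proof}

\subsection{The Discrepancy of an Order}

\begin{definition}
Let $N_t$ be the $0$--$1$ matrix of the first $t$ positions of $\pi$. The discrepancy of $\pi$ is
$$
\kappa(\pi)=\frac1{\sqrt{mn}}\max_t\Big\|N_t-\frac t{mn}J\Big\|_2 .
$$
The order is called scattered if $\kappa(\pi)\le3\ell/\sqrt n$.
\end{definition}

Reading by rows or by columns has constant discrepancy. The next lemma shows that almost every order is scattered when $n\ge n_0$, and gives an explicit example.

\begin{lemma}\label{lem:orders}
\begin{enumerate}
\item For all $m\ge n\ge1$, a uniformly random order has $\kappa\le C/\sqrt n$ with probability at least $1-e^{-m}$.
\item If $m=n$ is an odd prime, every order that sorts the positions $(a,b)$ by $ab\bmod n$ has $\kappa\le2(3+\ln n)/\sqrt n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $t$, and consider a matrix of independent Bernoulli variables with mean $t/mn$. Its most likely number of ones is $t$, so this number has probability at least $1/(mn+1)$. Conditioned on it, the matrix is distributed as $N_t$. By Theorem \ref{thm:bounded} and a union bound over $t$, the first claim fails with probability at most $mn(mn+1)e^{-6m}\le e^{-m}$.

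In the second case, $N_t$ differs in at most $2n$ positions from a matrix $(f(ab))_{a,b}$, where $f$ is the indicator of an interval of residues. The Fourier coefficients of $f$ satisfy $|\hat f(\xi)|\le1/(2|\xi|)$ for $0<|\xi|<n/2$, and each matrix $(e^{2\pi\mathrm i\xi ab/n})_{a,b}$ with $\xi\neq0$ has norm $\sqrt n$. Therefore,
$$
\|N_t-\hat f(0)J\|_2\le\sqrt{2n}+\sqrt n(1+\ln n)\le\sqrt n(3+\ln n).
$$
Testing on constant vectors shows that $\|(t/n^2-\hat f(0))J\|_2$ obeys the same bound.
\end{proof}

\section{Lower bound for the leading singular vector}\label{sec:lower}

The goal of this section is to show that about $mn/R^2$ bits are needed to find the leading vector at gap $R$. We first consider an algorithm that receives a sequence of matrices whose \emph{sum} has one long column. Lemma \ref{lem:hidden} shows that it cannot find the direction of this column. In Lemma \ref{lem:embed}, the whole sequence is written into disjoint entries of one sign matrix, which is close to a matrix of rank one. The two are combined in Theorem \ref{thm:stages}. The results depend on each other as follows:

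\begin{center}
\begin{tikzpicture}
\node (a) at (0,0.5) {L \ref{lem:mean}};
\node (b) at (0,-0.5) {T \ref{thm:conc}, \ref{thm:bounded}};
\node (c) at (2.6,0.5) {L \ref{lem:hidden}};
\node (d) at (2.6,-0.5) {L \ref{lem:embed}};
\node (e) at (5,0) {T \ref{thm:stages}};
\node (f) at (7.4,0.5) {C \ref{cor:vector}};
\node (g) at (7.4,-0.5) {T \ref{thm:sweeps}};
\node (h) at (9.8,0.5) {T \ref{thm:tight}};
\draw[->] (a)--(c); \draw[->] (b)--(d); \draw[->] (c)--(e); \draw[->] (d)--(e);
\draw[->] (e)--(f); \draw[->] (e)--(g); \draw[->] (f)--(h);
\end{tikzpicture}
\end{center}

The motivation for the construction is as follows. The long column should be hidden among other long columns that are cancelled later, as in the gap-$\ell_\infty$ problem \cite{BJKS}. However, a set of entries of $A$ has Frobenius norm at most $\|A\|_F$. If $\sigma_2(A)=1$, this leaves room for only about $n/R^2$ columns of length $R$. An algorithm can ignore all the other columns and gain a second factor of $R^2$ (see Theorem \ref{thm:two}). We therefore let the columns grow gradually, so that about $n/\lambda^2$ of them reach length $\lambda$. An algorithm that starts to follow a column when it reaches length $\lambda$ has missed a part of length about $\lambda$. The missed parts then have total squared length about $n$, whatever $\lambda$ is. Nested random sets play a related role in lower bounds for matchings \cite{Kap}.

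\begin{definition}\label{def:cascade}
Let $L\ge1$ be an integer, $1<\theta\le n$ and $\rho=\theta^{1/L}$. Let $I_0=\{1,\dots,n\}$. For $j=1,\dots,L$, let $I_j$ be a uniformly random subset of $I_{j-1}$ of size $\lfloor n/\rho^j\rfloor$, and let $\iota$ be uniform in $I_L$. Denote by $\Pi_j$ the coordinate projection onto $I_j$. Let $G_0,\dots,G_L$ be independent standard Gaussian $m\times n$ matrices, which are independent of these choices. Put $s_0=1$ and $s_j=\rho^j-\rho^{j-1}$ for $j\ge1$, and define
$$
X_j=\sqrt{s_j}\,G_j\Pi_j,\qquad Y_j=X_0+\dots+X_j\qquad(0\le j\le L),
$$
$$
y=Y_Le_\iota,\qquad X_{L+1}=ye_\iota^*-Y_L .
$$
\end{definition}

Thus, $X_{L+1}$ cancels every column of $Y_L$ except for column $\iota$, where $X_{L+1}$ vanishes. The entries of $Y_j$ in the columns $I_j$ have variance $\rho^j$. In particular, the entries of $y$ are independent Gaussians of variance $\theta$. We will use
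\begin{equation}\label{eq:sizes}
|I_j|\ge\frac n{2\rho^j},\qquad s_j|I_j|\le n,\qquad \sum_{j=0}^Ls_j=\theta .
\end{equation}

\begin{lemma}[The remaining column is hidden]\label{lem:hidden}
Let $Z_0$ be constant, and for $j=1,\dots,L$ let $Z_j$ be a function of $(Z_{j-1},X_j)$ that takes at most $2^S$ values. Let $w$ be a unit vector that is a function of $(Z_L,X_{L+1})$. Then
$$
\frac1\theta\,\E\pr wy^2\le2+\frac{4L^2\theta^{1+1/L}S}n .
$$
\end{lemma}
\begin{proof}
Put $\xi=\pr wy\,w$ and $\Gamma=\E\pr wy^2$, so that $\Gamma=\E\pr y\xi=\E\|\xi\|^2$. For $1\le j\le L$ define
$$
H_j=\big(\rho^{-j}Y_j-\rho^{-(j-1)}Y_{j-1}\big)\Pi_j .
$$
Since $\iota$ belongs to every $I_j$, the vectors $H_je_\iota$ telescope. With $y_0=X_0e_\iota$ we get
\begin{equation}\label{eq:telescope}
\frac\Gamma\theta=\E\pr{y_0}\xi+\sum_{j=1}^L\E\pr{H_je_\iota}\xi .
\end{equation}
None of $X_1,\dots,X_{L+1}$ involves column $\iota$ of $G_0$. Hence $y_0$ is a standard Gaussian vector that is independent of $(w,y-y_0)$, and
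$$
\E\pr{y_0}\xi=\E\pr w{y_0}^2+\E\pr w{y_0}\pr w{y-y_0}=1 .
$$

Fix $j\ge1$ and condition on $I_1,\dots,I_j$. The pair $(H_j,Y_j)$ is then jointly Gaussian, and different positions are independent. At a position in one of the columns $I_j$, the covariance of the entries of $H_j$ and $Y_j$ is $\rho^{-j}\rho^j-\rho^{-(j-1)}\rho^{j-1}=0$. The variance of the entry of $H_j$ is
$$
\rho^{-j}+\rho^{1-j}-2\rho^{-j}\le\rho^{1-j}.
$$
The other columns of $H_j$ vanish. So $H_j$ is conditionally independent of $Y_j$. Let $\mathcal F_j$ be generated by $I_1,\dots,I_j,Y_j,Z_j$, and let $\bar H_j=\E[H_j\mid\mathcal F_j]$. Lemma \ref{lem:mean}, applied conditionally on $(I_1,\dots,I_j,Y_j)$, gives
\begin{equation}\label{eq:Hbar}
\E\|\bar H_j\|_F^2\le2S\rho^{1-j}.
\end{equation}

Let $\mathcal G_j$ be generated by the later choices $I_{j+1},\dots,I_L,\iota,G_{j+1},\dots,G_L$. Given $I_1,\dots,I_j$, it is independent of $G_0,\dots,G_j$. This has two consequences. First, $\E[H_j\mid\mathcal F_j,\mathcal G_j]=\bar H_j$. Second, $\iota$ is uniform in $I_j$ given $\mathcal F_j$, so by \eqref{eq:sizes} and \eqref{eq:Hbar},
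$$
\E\|\bar H_je_\iota\|^2=\frac{\E\|\bar H_j\|_F^2}{|I_j|}\le\frac{4\rho S}n .
$$
Both $Y_L$ and $Z_L$ are determined by $Y_j$, $Z_j$ and $X_{j+1},\dots,X_L$. Therefore, $\xi$ and $\iota$ are measurable with respect to $(\mathcal F_j,\mathcal G_j)$, and by the Cauchy--Schwarz inequality
$$
\E\pr{H_je_\iota}\xi=\E\pr{\bar H_je_\iota}\xi\le\sqrt{4\rho S\Gamma/n}.
$$
Substituting in \eqref{eq:telescope}, we obtain
$$
\frac\Gamma\theta\le1+L\sqrt{\frac{4\rho S\Gamma}n}\le1+\frac\Gamma{2\theta}+\frac{2L^2\rho\theta S}n ,
$$
which is the claim.
\end{proof}

\begin{remark}
The step from $H_j$ to $\bar H_j$ is modeled on the projection of score functions in Blachman's proof of the Fisher information inequality \cite{Bla}.
\end{remark}

We now write $X_1,\dots,X_{L+1}$ into one sign matrix. Sampling and random rounding of entries are used as by Achlioptas and McSherry \cite{AM}, except that the samples are dictated by the order. Let $1\le L\le\ell$, and cut $\pi$ into $L+1$ consecutive \emph{stages}. Each of the first $L$ stages has $\lfloor mn/(2L)\rfloor$ positions, and the last one has the rest. Let $p_j$ be the fraction of the positions that lie in stage $j$, and let $P_j$ be the matrix that equals $1/p_j$ on this stage and $0$ elsewhere. Since $p_j\ge1/(4L)$ and $p_{L+1}\ge1/2$, we have, with $\kappa=\kappa(\pi)$,
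\begin{equation}\label{eq:P}
\|P_j-J\|_2\le8L\kappa\sqrt{mn}\quad(1\le j\le L),\qquad\|P_{L+1}-J\|_2\le4\kappa\sqrt{mn}.
\end{equation}
Let $\sqrt n\,V$ be a random $n\times n$ sign matrix, so that the columns $v_1,\dots,v_n$ of $V$ are unit vectors. Let $U_{ab}$ be uniform in $[-1,1]$. All these variables are independent of each other and of those in Definition \ref{def:cascade}. With $\tau=12\ell^{3/2}$ and $\operatorname{sign}0=1$, define
\begin{equation}\label{eq:A}
W=\sum_{j=1}^{L+1}P_j\circ(X_jV^*),\qquad A_{ab}=\operatorname{sign}(W_{ab}+\tau U_{ab}).
\end{equation}

\begin{lemma}[The sign matrix is close to rank one]\label{lem:embed}
There is an absolute constant $C_1\ge1$ such that, with probability at least $0.9$,
$$
\|y\|^2\ge\frac{\theta m}4\qquad\text{and}\qquad
\|\tau A-yv_\iota^*\|_2\le C_1\Big(\frac{\ell^{3/2}}{\sqrt\theta}+\ell^2\kappa\Big)\|y\| .
$$
\end{lemma}
\begin{proof}
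We condition throughout on $I_1,\dots,I_L$ and $\iota$. The proof has three steps.
\begin{description}
\item[Step 1:] We expand $F=W-yv_\iota^*$ in the independent Gaussian columns $X_je_i$. Put $P_0=0$, and let $B_{ji}=P_j-P_{L+1}$ for $i\ne\iota$ and $B_{j\iota}=P_j-J$. By the definitions of $X_{L+1}$ and $y$,
$$
F=\sum_{j=0}^L\sum_{i\in I_j}B_{ji}\circ(X_je_iv_i^*).
$$
The entries of $B_{ji}$ are bounded in absolute value by $4L$ on stage $j$ and by $2$ elsewhere. Each position belongs to one stage, so by \eqref{eq:sizes}, for all $(a,b)$,
\begin{equation}\label{eq:entry}
\frac1n\sum_{j=0}^L\sum_{i\in I_j}s_j(B_{ji})_{ab}^2\le16L^2+4(L+1)\le24\ell^2 .
\end{equation}
Moreover, $\|B_{0i}\|_2\le2\sqrt{mn}$, and \eqref{eq:P} gives $\|B_{ji}\|_2\le12\ell\kappa\sqrt{mn}$ for $j\ge1$.

\item[Step 2:] Given $V$, the rows of $F$ are independent centered Gaussian vectors, and the left side of \eqref{eq:entry} is the variance of $F_{ab}$. Hence $\E[FF^*\mid V]$ is diagonal with entries at most $24\ell^2n$. With $D_i=\operatorname{diag}(v_i)$, we also have
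$$
\E[F^*F\mid V]=\sum_{i=1}^nT_i,\qquad T_i=D_i\Big(\sum_{j:\,i\in I_j}s_jB_{ji}^*B_{ji}\Big)D_i .
$$
The matrices $T_i$ are independent and positive semidefinite, and $\|T_i\|_2\le4m+144\ell^2\kappa^2\theta m$ by Step 1 and \eqref{eq:sizes}. Averaging over the signs in $D_i$ removes the off-diagonal entries, so $\sum_i\E T_i$ is diagonal. By \eqref{eq:entry}, its entries are at most $24\ell^2m$. The two parts of Theorem \ref{thm:conc} and Jensen's inequality give
$$
\E\|F\|_2\le C\Big(\ell\big(\ell^2m+\ell^3\kappa^2\theta m\big)\Big)^{1/2}\le C\sqrt m\big(\ell^{3/2}+\ell^2\kappa\sqrt\theta\big).
$$
By Markov's inequality, $\|F\|_2$ obeys this bound, with a larger constant, with probability at least $0.95$.

\item[Step 3:] Given $V$, each $W_{ab}$ is a centered Gaussian. By \eqref{eq:sizes}, its variance is at most $16L^2$ in the first $L$ stages and at most $4(L+1)$ in the last one. Both are at most $16\ell^2$. Hence all the $|W_{ab}|$ are at most $\tau$, except with probability $2m^2\cdot m^{-9/2}$. For such a $W$, and over the choice of the $U_{ab}$, the entries of $A-W/\tau$ are independent, centered and bounded by $2$. Theorem \ref{thm:bounded} gives $\|\tau A-W\|_2\le C\ell^{3/2}\sqrt m$, except with probability $e^{-6m}$. Finally, by Chebyshev's inequality, $\|y\|^2\ge\theta m/4$ except with probability $4/m$. The lemma follows by adding the two norm bounds. \qedhere
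\end{description}
\end{proof}

\begin{theorem}[Lower bound with $L+1$ stages]\label{thm:stages}
There is an absolute constant $c_1>0$ with the following property. Let $m\ge n\ge n_0$, let $\pi$ be an order, let $1\le L\le\ell$ be an integer, and let $2\le R\le c_1/(\kappa(\pi)\ell^2)$. Every $S$-bit algorithm for $\pi$ that finds the leading vector at gap $R$ satisfies
$$
S\ge\frac{c\,mn}{L^2\,(R^2\ell^3)^{1+1/L}} .
$$
The same holds for every order that is obtained from $\pi$ by permuting the positions within each of the $L+1$ stages.
\end{theorem}
\begin{proof}
Set $c_1=1/(20C_1)$ and $\theta=(20C_1R)^2\ell^3$. If $\theta>n$, the claim follows from $S\ge m/8$ (Lemma \ref{lem:basic}). Otherwise, run the algorithm on the matrix $A$ of \eqref{eq:A}, and let $w$ be its output.

On the event of Lemma \ref{lem:embed} we have $\|\tau A-yv_\iota^*\|_2\le\|y\|/(10R)$. By Lemma \ref{lem:pert}, $\sigma_1(A)\ge R\sigma_2(A)$ and $\sin\angle(u_1(A),y)\le1/19$. With probability at least $2/3$ over the seed we then have $|\pr w{u_1(A)}|\ge1/2$, and hence $|\pr wy|\ge0.4\|y\|$. Therefore,
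$$
\E\pr wy^2\ge0.9\cdot\frac23\cdot0.16\cdot\frac{\theta m}4\ge\frac{\theta m}{50}.
$$

On the other hand, fix the seed, $V$ and all the $U_{ab}$. The entries of $A$ in stage $j$ are then functions of $X_j$ alone. So the states $Z_j$ at the ends of the first $L$ stages, and the output $w$, satisfy the assumptions of Lemma \ref{lem:hidden}. This does not depend on the order within a stage. Averaging over the fixed variables, we get
$$
\frac m{50}\le2+\frac{4L^2\theta^{1+1/L}S}n .
$$
Since $m\ge n_0$ and $\theta^{1+1/L}\le(20C_1)^4(R^2\ell^3)^{1+1/L}$, the theorem follows.
\end{proof}

\begin{corollary}\label{cor:vector}
Let $m\ge n\ge n_0$ and $2\le R\le c_1/(\kappa(\pi)\ell^2)$. Finding the leading vector at gap $R$ in the order $\pi$ requires at least $c\,mn/(R^2\ell^5)$ bits.
\end{corollary}
\begin{proof}
If $R^2\ell^3>m$, use $S\ge m/8$. Otherwise take $L=\lfloor\ell\rfloor$, for which $(R^2\ell^3)^{1/L}\le e^2$.
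\end{proof}

\section{Approximate matrix decompositions in one pass}\label{sec:decomp}

\subsection{Randomized SVD using sign matrices}

Algorithm \ref{alg:svd} is the randomized SVD of \cite{AA}, with dense sign matrices and without the intermediate Gaussian projection. Error bounds of the type below are known (see \cite{HMT,CNW} and Remark 4.6 in \cite{TYUC}). We include a short proof, since we need the two projections together to lose only one factor of $\sqrt{n/k}$.

\begin{algorithm}[H]
\caption{One-Pass Randomized SVD}
\label{alg:svd}
\textbf{Input:} The entries of an $m\times n$ matrix $A$ in any order, a rank $r$ and a size $k$.\\
\textbf{Output:} A matrix $\hat A$ of rank at most $r$.
\begin{algorithmic}[1]
\STATE Draw independent random sign matrices $\Omega$ of size $n\times k$ and $\Psi$ of size $m\times C_0k$.
\STATE Accumulate $A\Omega$ and $\Psi^*A$ while the entries are read.
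\STATE Find an orthonormal basis $Q$ of the range of $A\Omega$.
\STATE Return the best rank $r$ approximation $\hat A$ of $\tilde A=Q(\Psi^*Q)^\dagger\Psi^*A$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:range}
Let $B$ be a matrix with more than $r\ge1$ rows and columns, let $\Omega$ be a random sign matrix with $k\ge C_0r$ columns, and let $Q$ be an orthonormal basis of the range of $B\Omega$. Put $\eta=\sigma_{r+1}(B)+\Delta_{r+1}(B)/\sqrt k$. With probability at least $0.98$,
$$
\|B-QQ^*B\|_2\le C\eta\qquad\text{and}\qquad\|B-QQ^*B\|_F\le C\sqrt k\,\eta .
$$
\end{lemma}
\begin{proof}
Let $U$ hold the first $r$ right singular vectors of $B$, and let $E=B-BUU^*$. By Theorem \ref{thm:sign}, $U^*\Omega$ has full row rank and $\|E\Omega(U^*\Omega)^\dagger\|_2\le C\eta$. In this case,
$$
B-B\Omega(U^*\Omega)^\dagger U^*=E-E\Omega(U^*\Omega)^\dagger U^* .
$$
The last term has rank at most $r\le k$, so the right side obeys both bounds. Multiplying from the left by $I-QQ^*$ completes the proof.
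\end{proof}

\begin{theorem}\label{thm:upper}
Let $A$ be a real $m\times n$ matrix, $1\le r<n$ and $C_0r\le k\le n\le m$. With probability at least $0.9$, the output of Algorithm \ref{alg:svd} satisfies $\|A-\hat A\|_2\le C\sqrt{n/k}\,\sigma_{r+1}(A)$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:range} to $A$, and note that $\eta\le2\sqrt{n/k}\,\sigma_{r+1}(A)$. The matrices $Q$ and $G=A-QQ^*A$ are independent of $\Psi$. By Theorem \ref{thm:sign}, $\Psi^*Q$ has full column rank, $\|(\Psi^*Q)^\dagger\|_2\le2/\sqrt k$ and $\|\Psi^*G\|_2\le C\sqrt k\,\eta$. Hence $A-\tilde A=G-Q(\Psi^*Q)^\dagger\Psi^*G$ has norm at most $C\eta$. By Weyl's inequality, $\|\tilde A-\hat A\|_2=\sigma_{r+1}(\tilde A)\le\sigma_{r+1}(A)+C\eta$.
\end{proof}

\subsection{Memory complexity}

If the entries of $A$ are signs, or integers bounded by a fixed power of $m$, then $A\Omega$ and $\Psi^*A$ are stored exactly in $\mathcal O(mk\ell)$ bits. The matrices $\Omega$ and $\Psi$ fit within the same bound. We now show that this is optimal up to logarithmic factors.

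\begin{theorem}\label{thm:tight}
Let $m\ge n\ge n_0$, $1\le r<n$ and $\alpha\ge1$.
\begin{enumerate}
\item For every order $\pi$ with $6\alpha\le c_1/(\kappa(\pi)\ell^2)$, an $(r,\alpha)$-accurate algorithm needs at least $c\,m\big(r+n/(\alpha^2\ell^5)\big)$ bits.
\item For every scattered order, and with no restriction on $\alpha$, the smallest memory $S$ of an $(r,\alpha)$-accurate algorithm satisfies \eqref{eq:main}. The upper bound is attained with an output of rank at most $r$.
\item For every scattered order and every $R\ge2$, the smallest memory for finding the leading vector at gap $R$ satisfies \eqref{eq:main} with $r=1$ and with $R$ in place of $\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim follows from Corollary \ref{cor:vector} and parts 2 and 3 of Lemma \ref{lem:basic}. For a scattered order it applies whenever $\alpha\le c_1\sqrt n/(18\ell^3)$. For larger $\alpha$ we have $n/(\alpha^2\ell^6)\le C$, and the lower bound in \eqref{eq:main} follows from $S\ge mr-1$. For the upper bound, let $k=\lceil C(r+n/\alpha^2)\rceil$ with $C$ large. If $k\le n$, use Theorem \ref{thm:upper}. Otherwise store $A$, which takes $mn\le mk$ bits.

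The lower bound in the third claim follows in the same way from Corollary \ref{cor:vector} and $S\ge m/8$. For the upper bound, store $A$ if $R<6$, and otherwise use part 3 of Lemma \ref{lem:basic} with $\alpha=R/6$.
\end{proof}

\begin{remark}
The matrix $B=(A+J)/2$ describes a simple bipartite graph, and $\sigma_3(B)\le\sigma_2(A)/2$. If $\|B-\hat B\|_2\le\alpha\sigma_3(B)$, then $2\hat B-J$ satisfies \eqref{eq:goal} with $r=1$. Hence, a rank two approximation with factor $\alpha$ needs $c\,mn/(\alpha^2\ell^6)$ bits also when a bipartite graph is given by one pass of edge insertions in an arbitrary order.
\end{remark}

\section{Results for special orders}\label{sec:examples}

\subsection{Orders with few sweeps}

An order has $T$ sweeps if it can be cut into $T$ consecutive parts, in each of which the column index does not decrease. Such an order arises when the entries are divided among $T$ files, each of which is sorted by columns.

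\begin{theorem}\label{thm:sweeps}
Let $m\ge n\ge n_0$ and $2\le T\le\ell$. There is an order with $T$ sweeps in which, for every $R\ge2$, finding the leading vector at gap $R$ requires
$$
S\ge c\,m\Big(1+\frac n{T^2(R^2\ell^4)^{T/(T-1)}}\Big).
$$
\end{theorem}
\begin{proof}
Take an order with $\kappa\le C/\sqrt n$ from Lemma \ref{lem:orders}, cut it into stages with $L=T-1$, and sort each stage by columns. We always have $S\ge m/8$. Theorem \ref{thm:stages} gives the second term if $R\le c\sqrt n/\ell^2$. For larger $R$, the fraction is bounded by a constant.
\end{proof}

For $T=2$ the exponent of $R$ is $4$, and it is attained.

\begin{theorem}\label{thm:two}
Let $m\ge n\ge n_0$ and $R\ge2$. In every order with two sweeps, the leading vector at gap $R$ can be found with $Cm(1+n/R^4)\ell$ bits.
\end{theorem}
\begin{proof}
Let $K$ be a large constant and $k=\lceil K^2(1+n/R^4)\rceil$. If $R<K$ or $k\ge n$, store $A$. Otherwise write $A=X+Y$, where $X$ and $Y$ hold the entries of the first and the second sweep. Draw independent random $m\times k$ sign matrices $\Psi_1$ and $\Psi_2$. For $\Psi=\Psi_1,\Psi_2$, and with a buffer of one column, compute $X^*\Psi$ and $XX^*\Psi$ in the first sweep, and $Y^*\Psi$, $YY^*\Psi$ and $YX^*\Psi$ in the second. This takes $\mathcal O(mk\ell)$ bits.

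Let $Q$ be an orthonormal basis of the range of $X^*\Psi_1$. The stored products determine $XQ$ and $YQ$. Put $X'=X-XQQ^*$ and $Y'=A-X'$. Then they also determine
$$
F_1=AX'^*\Psi_2=AX^*\Psi_2-(AQ)Q^*X^*\Psi_2,\qquad
F_2=Y'A^*\Psi_2=YA^*\Psi_2+(XQ)Q^*A^*\Psi_2 .
$$
The output is the leading left singular vector of $F=[\,24F_1\ \ F_2\,]$.

For the analysis, rescale so that $A=uv^*+E$, where $u,v$ are the leading singular vectors and $\|E\|_2\le1/R$. Let $\phi=\|A\|_F/\sqrt k$. Since $\|A\|_F^2\le1+n/R^2$, we have $\phi\le R/K$. Also $\|X'\|_F\le\|X\|_F\le\|A\|_F$ and $\|Y'\|_F\le2\|A\|_F$. Lemma \ref{lem:range}, applied to $X^*$ with $r=\lfloor k/C_0\rfloor$, gives $\|X'\|_2\le C\phi$, and so $\|Y'\|_2\le1+C\phi$. With $x=X'v$ we have $Y'v=u-x$, and
$$
F_1=u(\Psi_2^*x)^*+EX'^*\Psi_2,\qquad F_2=(u-x)(\Psi_2^*u)^*+Y'E^*\Psi_2 .
$$
We apply Theorem \ref{thm:sign} to $\Psi_2$ four times. Each of the two terms that contain $E$ has norm at most $C\sqrt k(1+\phi)/R\le\sqrt k/300$ if $K$ is large. Moreover, $\|\Psi_2^*x\|\ge\sqrt k\|x\|/2$ and $\sqrt k/2\le\|\Psi_2^*u\|\le2\sqrt k$. All these events hold together with probability at least $0.9$. Then $F=uz^*+E'$, where $z^*=[\,24x^*\Psi_2\ \ u^*\Psi_2\,]$ and
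$$
\|z\|\ge\sqrt k\max\{12\|x\|,1/2\},\qquad\|E'\|_2\le2\sqrt k\|x\|+\frac{\sqrt k}{12}\le\frac{\|z\|}3 .
$$
By Lemma \ref{lem:pert}, $\sin\angle(u_1(F),u)\le1/2$.
\end{proof}

\begin{remark}
Two parties who divide the entries between them can each read their share by columns. Hence, no two-party communication bound for finding the leading vector can give the exponent $2$ of Corollary \ref{cor:vector}.
\end{remark}

\subsection{Orders with intermediate discrepancy}

Corollary \ref{cor:vector} is restricted to gaps below $1/\kappa$. We show that a restriction of this size is necessary. We use the following consequence of the upper bound of Price and Xun. (For bounded $d$ it holds by storing $BB^*$.)

\begin{theorem}[\cite{PX}]\label{thm:PX}
For every $\e>0$ there is $C_\e$ such that the following holds for $d\le n$. There is an algorithm that reads the columns of a $d\times n$ sign matrix $B$ once, in any order, and uses $C_\e d\ln^Cn$ bits. If $\sigma_1(B)\ge C_\e\ln n\cdot\sigma_2(B)$, then with probability at least $1-\e$ it returns a unit vector $w$ with $\sin^2\angle(w,u_1(B))\le\e$.
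\end{theorem}

\begin{theorem}\label{thm:threshold}
Let $m=n\ge n_0$, and let $g$ divide $n$. There is an order with $\kappa\le C/\sqrt g$ in which finding the leading vector at gap $R$ requires $c\,n^2/(R^2\ell^5)$ bits for $2\le R\le c\sqrt g/\ell^2$, while $n\ell^C$ bits suffice for $R\ge C\sqrt g\,\ell$.
\end{theorem}
\begin{proof}
Divide the rows into $g$ blocks of $d=n/g$ rows. By Lemma \ref{lem:orders}, transposed, a $g\times n$ array has an order with discrepancy at most $C/\sqrt g$. Replace its position $(h,b)$ by the $d$ positions of column $b$ in block $h$, listed consecutively. When $t$ is a multiple of $d$, the matrix $N_t-tJ/n^2$ is obtained from the corresponding $g\times n$ matrix by repeating each row $d$ times, so its norm is at most $C\sqrt{nd}$. Between such times it changes by at most $2\sqrt d$. Thus $\kappa\le C/\sqrt g$, and Corollary \ref{cor:vector} gives the lower bound.

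In this order, each block $A_h$ arrives column by column. Run the algorithm of Theorem \ref{thm:PX} with $\e=10^{-3}$ on every block, and let $w_h$ be its output, or any unit vector if there is none. Let $P$ be the orthogonal projection onto the span of the $g$ vectors $w_h$, padded with zeros. In parallel, compute $A\Omega$ for an independent random sign matrix $\Omega$ with $C_0$ columns. Return $u_1(PA\Omega)$. The memory is at most $n\ell^C$ bits.

Write $A=\sigma_1uv^*+E$ with $\|E\|_2\le\sigma_1/R$, and let $u^{(h)}$ be the part of $u$ in block $h$. The blocks with $\|u^{(h)}\|^2<\e/g$ contribute at most $\e$ to $\|u\|^2$. Every other block satisfies Lemma \ref{lem:pert} with $\delta=\sqrt{g/\e}/R$. If $R\ge C\sqrt g\,\ell$ with $C$ large, such a block has the gap required in Theorem \ref{thm:PX}, and $\sin^2\angle(u_1(A_h),u^{(h)})\le\e$. Hence $\E\sin^2\angle(w_h,u^{(h)})\le5\e$. It follows that $\E\|u-Pu\|^2\le6\e$, so $\|u-Pu\|\le1/3$ with probability at least $0.94$. Now
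$$
PA\Omega=\sigma_1(Pu)(\Omega^*v)^*+PE\Omega,\qquad\|PE\|_F\le\sqrt g\,\sigma_1/R .
$$
By Theorem \ref{thm:sign} and Lemma \ref{lem:pert}, $\sin\angle(u_1(PA\Omega),Pu)\le1/3$, except with an additional probability of $0.02$. The sine of the angle between the output and $u$ is then at most $2/3$.
\end{proof}

\section*{Conclusion}

For almost every fixed order of the entries, a one-pass decomposition of an $m\times n$ sign matrix, $m\ge n$, with spectral error $\alpha\sigma_{r+1}$ needs $m(r+n/\alpha^2)$ bits, up to powers of $\log m$. Hence, the polynomial factor in a guarantee like that of \cite{AA} cannot be removed by a better analysis, by another distribution of projections, or by a non-linear algorithm with similar memory. A substantially smaller factor requires a special order, an assumption on the matrix, or more than one pass.

Several questions remain open. These include the exact power of the logarithm in \eqref{eq:main}, the exponent of $R$ for a fixed number $T\ge3$ of sweeps, and the trade-off for several passes over a scattered order.

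\begin{thebibliography}{99}

\bibitem{AM} {\sc D.~Achlioptas and F.~McSherry}, {\em Fast computation of low-rank matrix approximations}, Journal of the ACM, 54 (2007), Article 9.

\bibitem{AA} {\sc Y.~Aizenbud and A.~Averbuch}, {\em Matrix decompositions using sub-Gaussian random matrices}, arXiv:1602.03360, (2016).

\bibitem{BJKS} {\sc Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar}, {\em An information statistics approach to data stream and communication complexity}, Journal of Computer and System Sciences, 68 (2004), pp.~702--732.

\bibitem{Bla} {\sc N.~M. Blachman}, {\em The convolution inequality for entropy powers}, IEEE Transactions on Information Theory, 11 (1965), pp.~267--271.

\bibitem{CP} {\sc E.~J. Cand\`es and Y.~Plan}, {\em Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements}, IEEE Transactions on Information Theory, 57 (2011), pp.~2342--2359.

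\bibitem{CW} {\sc K.~L. Clarkson and D.~P. Woodruff}, {\em Numerical linear algebra in the streaming model}, in Proceedings of STOC, 2009.

\bibitem{CNW} {\sc M.~B. Cohen, J.~Nelson, and D.~P. Woodruff}, {\em Optimal approximate matrix product in terms of stable rank}, in Proceedings of ICALP, 2016.

\bibitem{EW} {\sc E.~N. Epperly and R.~J. Webber}, {\em Sharp analysis of sketched least squares and randomized low-rank approximation}, arXiv:2605.19096, (2026).

\bibitem{HMT} {\sc N.~Halko, P.-G. Martinsson, and J.~A. Tropp}, {\em Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Review, 53 (2011), pp.~217--288.

\bibitem{KW23} {\sc P.~Kacham and D.~P. Woodruff}, {\em Lower bounds on adaptive sensing for matrix recovery}, arXiv:2311.17281, (2023).

\bibitem{KW24} {\sc P.~Kacham and D.~P. Woodruff}, {\em Approximating the top eigenvector in random order streams}, arXiv:2412.11963, (2024).

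\bibitem{Kap} {\sc M.~Kapralov}, {\em Better bounds for matchings in the streaming model}, in Proceedings of SODA, 2013.

\bibitem{LNW} {\sc Y.~Li, H.~L. Nguyen, and D.~P. Woodruff}, {\em Turnstile streaming algorithms might as well be linear sketches}, in Proceedings of STOC, 2014.

\bibitem{LW} {\sc Y.~Li and D.~P. Woodruff}, {\em Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings}, in Proceedings of APPROX/RANDOM, 2016.

\bibitem{PX} {\sc E.~Price and Z.~Xun}, {\em Spectral guarantees for adversarial streaming PCA}, in Proceedings of FOCS, 2024. arXiv:2408.10332.

\bibitem{Tropp} {\sc J.~A. Tropp}, {\em An introduction to matrix concentration inequalities}, Foundations and Trends in Machine Learning, 8 (2015), pp.~1--230.

\bibitem{TYUC} {\sc J.~A. Tropp, A.~Yurtsever, M.~Udell, and V.~Cevher}, {\em Practical sketching algorithms for low-rank matrix approximation}, SIAM Journal on Matrix Analysis and Applications, 38 (2017), pp.~1454--1485.

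\bibitem{V10} {\sc R.~Vershynin}, {\em Introduction to the non-asymptotic analysis of random matrices}, arXiv:1011.3027, (2010).

\bibitem{V18} {\sc R.~Vershynin}, {\em High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{W14} {\sc D.~P. Woodruff}, {\em Low rank approximation lower bounds in row-update streams}, in Advances in Neural Information Processing Systems, 2014.

\bibitem{Zhang} {\sc H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin}, {\em Matrix-vector complexity of low-rank approximation}, arXiv:2609.35840, (2026).

\end{thebibliography}
\end{document}
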